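\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
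\newcommand{\eqd}{\overset{d}{=}}

\title{Stationary Errors and Feedback in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khan and Tamer (2026) obtain point identification and $\sqrt n$ inference for the slope of a linear fixed-effects model whose disturbances are stationary given the entire regressor history. This paper determines how much of that conclusion survives feedback, when stationarity holds given only current and past regressors. The number of periods is any fixed $T\geq2$, and regressor changes have a finite, nonsingular second-moment matrix. We first show that the identified set lies on the surface of an ellipsoid, so a scalar slope is identified up to two points. This needs no moment of the outcome and no relevant instrument. We then show that the ambiguity cannot be removed. For a given regressor distribution, two slopes can be observationally equivalent if and only if the regressor index formed from their difference is a martingale. For every such pair we construct data with feedback that satisfy the Khan--Tamer model exactly, at the wrong slope. Finally, for a bounded scalar regressor with a given distribution, a bounded slope, and composite errors with bounded conditional second moments, we find the minimax size of confidence sets up to constants. Total length is of order $\min\{n^{-1/4},(\kappa\sqrt n)^{-1}\}$ and diameter is of order $\min\{1,(\kappa\sqrt n)^{-1}\}$, where $\kappa$ measures the predictability of regressor changes. Both lower bounds already hold in submodels with serially independent disturbances of known density.
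\end{abstract}

\noindent\textbf{Keywords:} panel data; stationarity; predetermined regressors; partial identification; minimax lower bounds; short panels.

\noindent\textbf{JEL classification:} C12, C14, C23.
\newpage

\section{Introduction}
\label{sec:introduction}

Stationarity of the disturbances lets a short panel control for individual effects without a parametric model and without estimating the effects. The idea underlies the binary choice analysis of \citet{manski1987} and the nonseparable models of \citet{chernozhukovetal2013}. It is usually imposed conditionally on past, present, and future regressors, and is then also a strict exogeneity assumption. Many regressors are chosen after earlier outcomes have been seen, and strict exogeneity is hard to defend for them \citep{bonhomme2026}. It is therefore useful to know which conclusions are due to stationarity and which are due to the absence of feedback.

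This paper answers that question for the linear model of \citet{khantamer2026}. There are $n$ individuals and a fixed number $T\geq2$ of periods, with
\begin{equation}
Y_{it}=X_{it}'\beta_0+A_i+V_{it}.
\label{eq:model}
\end{equation}
Write $X_i^t=(X_{i1}',\ldots,X_{it}')'$ and $X_i=X_i^T$. Khan and Tamer assume
\begin{equation}
V_{it}\mid(X_i,A_i)\ \eqd\ V_{i1}\mid(X_i,A_i),
\qquad t=1,\ldots,T.
\label{eq:strict}
\end{equation}
They recover $\beta_0$ from contrasts between period-specific quantile regressions on $X_i$, estimate it at rate $\sqrt n$, and test whether the contrasts agree. We weaken \eqref{eq:strict} to
\begin{equation}
V_{it}\mid(X_i^t,H_i)\ \eqd\ V_{i1}\mid(X_{i1},H_i),
\qquad t=1,\ldots,T,
\label{eq:sequential}
\end{equation}
where $H_i$ is a vector of unobserved individual characteristics that includes $A_i$. Future regressors may now respond to current disturbances.

The standard response to feedback is to difference the equation and use lagged regressors as instruments \citep{arellanobond1991}. These instruments say nothing about the slope in a direction $\gamma$ for which $\gamma'X_{it}$ is a martingale. Our first result is that stationarity remains highly informative in those directions. If regressor changes have a finite, nonsingular second-moment matrix, the identified set under \eqref{eq:sequential} lies on the surface of an ellipsoid. With a scalar martingale regressor, the instruments leave the whole real line, while stationarity leaves at most two points. The outcome need not have any moment.

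The second and main contribution is a construction showing that the last ambiguity is real. Equality of entire distributions supplies infinitely many moment conditions, and one might expect skewed regressor changes, additional periods, or serially independent errors to guarantee that one of them rejects the false value. None of these does. For every $T$, every regressor distribution, and every two slopes that differ in a martingale direction, we construct observationally equivalent models with those slopes. For bounded regressors, the disturbances in both models can be serially independent with the same density. A second version of the construction makes one of the two models satisfy \eqref{eq:strict}. For bounded regressors of full rank, the Khan--Tamer estimators then converge to the wrong slope, and no test of their model can detect the problem. The tool is an explicit Fourier multiplier, built from $u\cot u$, that absorbs a martingale shift into the unobservables without changing the distribution of the disturbances.

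The third contribution is the cost of feedback for inference. Take a bounded scalar regressor with a given distribution, a bounded slope, and composite errors $A_i+V_{it}$ with bounded conditional second moments. Let $\kappa$ be the $L^2$ norm of the predictable part of the regressor changes. Up to constants, the smallest worst-case expected size of a valid confidence set is
\[
\min\Big\{n^{-1/4},\frac1{\kappa\sqrt n}\Big\}\ \text{ in total length},
\qquad
\min\Big\{1,\frac1{\kappa\sqrt n}\Big\}\ \text{ in diameter}.
\]
Stationarity thus improves on the instrumental-variables rate when $\kappa$ is of smaller order than $n^{-1/4}$, but only for a researcher willing to report a disconnected set. Two intervals suffice. The lower bound on length holds at the textbook random-effects model with exogenous regressors, so the cost is paid even when there is no feedback in the data.

The closest earlier results concern the panel autoregression. \citet{ahnschmidt1995} derive additional moment conditions from serial uncorrelatedness and homoskedasticity. \citet{gorgensetal2019} show that quadratic conditions can give full or partial identification of the autoregressive coefficient when the linear ones fail. Second-order identification and slow convergence at the unit root are studied by \citet{madsen2009}, \citet{kruiniger2013}, \citet{alvarezarellano2022}, and \citet{bunkleibergen2022}, and the rate $n^{-1/4}$ is familiar from likelihoods with singular information \citep{rotnitzkyetal2000}. Two recent preprints treat models with additional regressors: \citet{covariance2026} gives covariance-based identification conditions that can hold without instrument relevance, and \citet{robust2026} develops robust confidence intervals. When the outcome has finite variance, our ellipsoid is a homoskedasticity condition of the Ahn--Schmidt type, and we do not claim that idea. What is new, to our knowledge, is that the two roots and the slow rate survive the full distributional restriction for every martingale regressor (bounded, for the rate), together with matching upper and lower bounds.

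Condition \eqref{eq:sequential} is the predetermined form of time homogeneity in Assumption 3 of \citet{chernozhukovetal2013}, who use it to bound effects of discrete regressors. Feedback is known to cause identification failures with random coefficients \citep{chamberlain2022} and in binary choice \citep{bonhommeetal2023}. Our model is linear with a common slope. The construction is related to the fact that a mean-zero variable can be written as a difference of two identically distributed variables; see \citet{adamsrosenblatt2019}. Here such a representation is needed in all periods at once, and it must preserve the conditional independence properties of the disturbances.

Section \ref{sec:identification} bounds the identified set. Section \ref{sec:equivalence} constructs observationally equivalent slopes. Section \ref{sec:inference} gives the confidence sets and the lower bounds, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs.

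\section{Identification under sequential stationarity}
\label{sec:identification}

\subsection{Notation and assumptions}

Let $X_{it}\in\R^p$ and $\Delta X_{it}=X_{it}-X_{i,t-1}$. A \emph{structure} is a slope together with a joint distribution of $(X_i,H_i,V_{i1},\ldots,V_{iT})$. Through \eqref{eq:model} it generates a distribution $P$ of $(Y_i,X_i)$, where $Y_i=(Y_{i1},\ldots,Y_{iT})'$. Two structures are \emph{observationally equivalent} if they generate the same $P$.

\begin{assumption}[Sequential stationarity]
\label{ass:sequential}
Equations \eqref{eq:model} and \eqref{eq:sequential} hold for some random vector $H_i$ that has $A_i$ as a coordinate.
\end{assumption}

The Khan--Tamer model is the special case $H_i=(A_i,X_i)$. Another special case, with $H_i=A_i$, is the classical model with feedback and independent innovations:
\begin{equation}
V_{it}\ \text{has density $f$ and is independent of }(X_i^t,V_{i1},\ldots,V_{i,t-1},A_i),
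\qquad t=1,\ldots,T.
\label{eq:innovations}
\end{equation}
The identified set $\cB(P)$ consists of the slopes of all structures that satisfy Assumption \ref{ass:sequential} and generate $P$.

\begin{assumption}[Regressor variation]
\label{ass:rank}
The matrix $\Sigma=\sum_{t=2}^T\E[\Delta X_{it}\Delta X_{it}']$ is finite and positive definite.
\end{assumption}

Define the subspace of \emph{martingale directions},
\begin{equation}
\cM=\big\{\gamma\in\R^p:\ \E[\gamma'\Delta X_{it}\mid X_i^{t-1}]=0\ \text{ a.s. for }t=2,\ldots,T\big\}.
\label{eq:M}
\end{equation}
It depends only on the distribution of the regressors.

\subsection{The identified set}

All of our positive results come from one observable implication.

\begin{lemma}[Adjacent-period restriction]
\label{lem:observable}
If $b\in\cB(P)$, then
\begin{equation}
Y_{it}-\Delta X_{it}'b\mid X_i^{t-1}\ \eqd\ Y_{i,t-1}\mid X_i^{t-1},
\qquad t=2,\ldots,T.
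\label{eq:observable}
\end{equation}
\end{lemma}

The slope appears on only one side of \eqref{eq:observable}. Every $b\in\cB(P)$ therefore gives the same expected value to any convex loss of $Y_{it}-\Delta X_{it}'b$ whose expectation exists. The next theorem turns this into a statement that requires no moment of the outcome.

\begin{theorem}[Identification up to an ellipsoid]
\label{thm:ellipsoid}
Suppose Assumptions \ref{ass:sequential} and \ref{ass:rank} hold.
\begin{enumerate}[label=(\roman*)]
\item $\cB(P)\subseteq\beta_0+\cM$.
\item There are $\bar\beta\in\R^p$ and $\varrho\geq0$ such that
\begin{equation}
(b-\bar\beta)'\Sigma(b-\bar\beta)=\varrho^2
\qquad\text{for every }b\in\cB(P).
\label{eq:ellipsoid}
\end{equation}
\item If $\dim\cM\leq1$, and in particular if $p=1$, then $\cB(P)$ has at most two points.
\end{enumerate}
\end{theorem}

The whole ellipsoid can occur, for any $p$ and $T$.

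\begin{example}[Gaussian random walk]
\label{ex:gaussian}
Fix $\bar\beta\in\R^p$ and $0<r\leq1/T$, and take any $\gamma$ with $\|\gamma\|=r$. Let $X_{it}=\xi_{i1}+\cdots+\xi_{it}$. Let $(\xi_{i1},\ldots,\xi_{iT})\sim N(0,I_{pT})$ and $(A_i,V_{i1},\ldots,V_{iT})\sim N(0,I_{T+1})$ be jointly normal, with
\[
\Cov(\xi_{it},A_i)=\gamma,
\qquad
\Cov(\xi_{it},V_{is})=-\gamma\,\1(s<t).
\]
This is a valid distribution because the cross-covariance matrix has squared Frobenius norm $r^2T(T+1)/2<1$. Condition \eqref{eq:innovations} holds with standard normal $f$. Set $\beta_0=\bar\beta-\gamma$ and
\[
U_{it}=Y_{it}-X_{it}'\bar\beta=A_i+V_{it}-\gamma'X_{it}.
\]
Each $U_{it}$ is uncorrelated with each $\xi_{is}$, so $(U_{i1},\ldots,U_{iT})$ is independent of $X_i$, and
\[
\Cov(U_{is},U_{it})=1+\1(s=t)-r^2\min(s,t).
\]
Thus $P$ depends on $\gamma$ only through $r$, and $\cB(P)$ contains the sphere $\{b:\|b-\bar\beta\|=r\}$. Since $\Sigma=(T-1)I_p$, Theorem \ref{thm:ellipsoid} shows that $\cB(P)$ equals this sphere. Independence also implies that every population Khan--Tamer contrast, at every quantile, equals the center $\bar\beta$. The contrasts all agree on a value outside the identified set.
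\end{example}

\begin{remark}[Comparison with mean restrictions]
Suppose only that $\E[V_{it}\mid X_i^t]=0$. For any $\gamma\in\cM$, the slope $\beta_0-\gamma$, the effect $A_i+\gamma'X_{iT}$, and the disturbances $V_{it}-\gamma'(X_{iT}-X_{it})$ give the same outcomes and satisfy the same restriction. Mean restrictions therefore leave all of $\beta_0+\cM$. Part (ii) is what stationarity adds.
\end{remark}

\begin{remark}[Location of the second point]
\label{rem:second}
With finite second moments, squaring \eqref{eq:observable} and summing over $t$ shows that one can take $\bar\beta=\Sigma^{-1}\sum_{t\geq2}\E[\Delta X_{it}Y_{it}]$. If also $p=1$, the regressor is a martingale, and $\E[V_{it}\mid X_i^t]=0$, the only possible second point is
\[
2\bar\beta-\beta_0=\beta_0+\frac{2\Cov(A_i,X_{iT}-X_{i1})}{\Var(X_{iT}-X_{i1})}.
\]
Knowing the sign of this covariance then restores point identification.
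\end{remark}

\begin{remark}[Time effects]
Suppose $X_{it}$ consists of one random regressor and dummies for periods $2,\ldots,T$. No nonzero combination of the dummies is a martingale, so $\dim\cM\leq1$. Under Assumption \ref{ass:rank}, the two-point conclusion therefore allows unrestricted additive time effects.
\end{remark}

\section{Observationally equivalent slopes}
\label{sec:equivalence}

Example \ref{ex:gaussian} relies on the symmetry of the normal distribution. This section shows that the martingale property alone is enough.

\subsection{The equivalence theorem}

Let $f_0$ be the density proportional to
\begin{equation}
\left\{\frac{\sin(x-\pi/4)}{x-\pi/4}\right\}^4+\left\{\frac{\sin(x+\pi/4)}{x+\pi/4}\right\}^4,
\label{eq:f0}
\end{equation}
rescaled to have variance $1/4$. It is smooth, symmetric, and positive everywhere, and its characteristic function $\widehat f_0$ has bounded support.

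\begin{theorem}[Every martingale direction admits an equivalent pair]
\label{thm:pairs}
Fix $T\geq2$ and any distribution of $X_i$ with integrable changes. Let $\beta_1-\beta_0$ be a nonzero element of $\cM$. For each of (i) and (ii) below, there are two observationally equivalent structures with this regressor distribution and with slopes $\beta_0$ and $\beta_1$. Their disturbances have the form $V_{it}=S_i\varepsilon_{it}$, where $S_i>0$ is an individual scale and each $\varepsilon_{it}$ has density $f_0$.
\begin{enumerate}[label=(\roman*)]
\item In both structures, $\varepsilon_{it}$ is independent of $(X_i^t,\varepsilon_{i1},\ldots,\varepsilon_{i,t-1},A_i,S_i)$ for every $t$.
\item In the structure with slope $\beta_0$, $\varepsilon_{it}$ is independent of $(X_i^t,A_i,S_i)$ for every $t$. In the structure with slope $\beta_1$, the $\varepsilon_{it}$ are mutually independent and jointly independent of $(X_i,A_i,S_i)$, so that \eqref{eq:strict} holds.
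\end{enumerate}
All these structures satisfy Assumption \ref{ass:sequential} with $H_i=(A_i,S_i)$. If $X_i$ is bounded, $S_i$ can be taken to be the same constant in all of them, and the outcomes have finite variance.
\end{theorem}

For bounded regressors, part (i) places both slopes in model \eqref{eq:innovations} with the same density. Homoskedasticity and serial uncorrelatedness hold at both, and a likelihood that uses the true error density cannot separate them. Part (ii) allows serial dependence in the structure with feedback, as Khan and Tamer do, and makes the data fit their model exactly.

\begin{corollary}[When feedback is harmless for identification]
\label{cor:iff}
Fix a regressor distribution that satisfies Assumption \ref{ass:rank}. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cM=\{0\}$.
\item The slope is point identified in every structure that satisfies Assumption \ref{ass:sequential}.
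\item Whenever a structure that satisfies Assumption \ref{ass:sequential} is observationally equivalent to one that satisfies \eqref{eq:strict}, the two have the same slope.
\end{enumerate}
\end{corollary}

To state the consequence for estimation, recall that the Khan--Tamer contrast $\widehat b_{st}(q)$, for $s\neq t$, is formed from the $q$-quantile regressions of $Y_{is}$ and of $Y_{it}$ on $X_i$. It is the coefficient on $X_{is}$ in the first regression minus the coefficient on $X_{is}$ in the second.

\begin{corollary}[Undetectable inconsistency]
\label{cor:undetectable}
Suppose $X_i$ is bounded, $\E[X_iX_i']$ is positive definite, and $\beta_1-\beta_0$ is a nonzero element of $\cM$. Draw a random sample from the structure with slope $\beta_0$ in Theorem \ref{thm:pairs}(ii), with constant $S_i$. For every $q\in(0,1)$, each contrast $\widehat b_{st}(q)$ converges in probability to $\beta_1$. So does each minimum-distance combination of the contrasts with a positive-definite limiting weight. Any level-$\alpha$ test of \eqref{eq:model}--\eqref{eq:strict} rejects with probability at most $\alpha$, and the same holds in the limit for tests of asymptotic level $\alpha$.
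\end{corollary}

\subsection{The construction with two periods}

Let $p=1$, $T=2$, and $X_{i1}=0$, and suppose $X_{i2}$ is bounded with mean zero. The outcomes do not change when
\[
(b,\ A_i,\ V_{i1},\ V_{i2})
\quad\text{is replaced by}\quad
(-b,\ A_i+2bX_{i2},\ V_{i1}-2bX_{i2},\ V_{i2}).
\]
We want the effect and the first disturbance to be independent with density $f_0$ both before and after this replacement. Define
\begin{equation}
g(u)=u\cot u-\ii u=\frac{u}{\sin u}\,e^{-\ii u},
\qquad g(0)=1,
\label{eq:g}
\end{equation}
and give $(A_i,V_{i1})$ the conditional characteristic function
\[
\E\big[e^{\ii\theta_0A_i+\ii\theta_1V_{i1}}\mid X_{i2}\big]
=\widehat f_0(\theta_0)\widehat f_0(\theta_1)\,\frac{g(uX_{i2})}{\E g(uX_{i2})},
\qquad u=b(\theta_0-\theta_1).
\]
Its average over $X_{i2}$ is $\widehat f_0(\theta_0)\widehat f_0(\theta_1)$. The replacement multiplies it by $e^{2\ii uX_{i2}}$. Since $g(u)e^{2\ii u}=g(u)+2\ii u$ and $\E X_{i2}=0$, the average is unchanged.

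For small $b$, the bounded support of $\widehat f_0$ keeps the formula away from the poles of the cotangent. The Appendix shows that it defines a positive density, uses one such factor for each period, and removes the bound on the regressor.

\begin{remark}[Scope of the construction]
Theorem \ref{thm:pairs} takes the regressor distribution as given and constructs the outcomes. It does not say that every $P$ with a martingale regressor has two admissible slopes. It also does not cover designs in which a regressor is required to be a lagged outcome, although Theorem \ref{thm:ellipsoid} does.
\end{remark}

\section{Confidence sets and lower bounds}
\label{sec:inference}

We now take a scalar regressor. The numerical bounds below fix the scale of the problem, and no attempt is made to optimize constants.

\begin{assumption}[Sampling and bounded scalar design]
\label{ass:bounded}
The observations $(Y_i,X_i)$, $i=1,\ldots,n$, are independent and identically distributed. Moreover $p=1$, $|X_{it}|\leq1$, $|\beta_0|\leq1$, and $\Sigma/(T-1)\geq v$ for some $v>0$.
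\end{assumption}

The strength of lagged regressors as instruments is measured by $\kappa\geq0$, where
\begin{equation}
\kappa^2=\sum_{t=2}^T\E[\mu_{it}^2],
\qquad
\mu_{it}=\E[\Delta X_{it}\mid X_i^{t-1}].
\label{eq:kappa}
\end{equation}
The regressor is a martingale exactly when $\kappa=0$, and we read $1/0$ as infinity. A confidence set $\cC$ is a subset of $\R$ whose indicator is jointly measurable in the data and the slope. Its total length $|\cC|$ is its Lebesgue measure.

\subsection{A confidence set made of two intervals}

A single bounded moment from Lemma \ref{lem:observable} is enough. For $\alpha\in(0,1)$ let
\begin{equation}
\widehat\Psi(b)=\frac1{n(T-1)}\sum_{i=1}^n\sum_{t=2}^T
\left\{\cos\Big(\frac{Y_{i,t-1}}5\Big)-\cos\Big(\frac{Y_{it}-b\,\Delta X_{it}}5\Big)\right\},
\label{eq:Psi}
\end{equation}
and define
\begin{equation}
\widehat\cC=\{b\in[-1,1]:|\widehat\Psi(b)|\leq\delta_n\},
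\qquad
\delta_n=\sqrt{8\log(2/\alpha)/n}.
\label{eq:set}
\end{equation}
This set uses no instrument and no knowledge of the regressor distribution.

\begin{proposition}[Coverage and size]
\label{prop:set}
Suppose Assumptions \ref{ass:sequential} and \ref{ass:bounded} hold. There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Pp(b\in\widehat\cC)\geq1-\alpha$ for every $n$ and every $b\in\cB(P)\cap[-1,1]$.
\item Suppose that $\Pp(|A_i+V_{it}|>2\mid X_i)\leq1/4$ almost surely for each $t$. With probability at least $1-e^{-cnv^2}$, $\widehat\cC$ is a union of at most two intervals, each of length at most $C(\delta_n/v)^{1/2}$.
\item Suppose the condition in (ii) holds and $\cB(P)$ has a second point $\beta_1\in[-1,1]$. With probability at least $1-2\alpha-e^{-cnv^2}$, $\widehat\cC$ contains $\beta_0$ and $\beta_1$, and each of its points is within $C\delta_n/(v|\beta_1-\beta_0|)$ of one of them.
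\end{enumerate}
\end{proposition}

Part (ii) gives length $O(n^{-1/4})$ without any moment of the outcome. Part (iii) shows that two distinct admissible slopes are located at rate $n^{-1/2}$. The two bounds meet when the slopes are about $n^{-1/4}$ apart.

\subsection{Lower bounds}

The rate $n^{-1/4}$ is not due to the use of a single moment. The next bound applies to any known error density with bounded relative derivatives, including the logistic and every Student $t$ density.

\begin{theorem}[The cost of allowing feedback]
\label{thm:local}
Let $f$ be a positive, twice continuously differentiable density with $|f'|+|f''|\leq C_ff$. Fix any distribution of a scalar regressor on $[-1,1]^T$, and let $0<\alpha\leq1/4$. Let $P_0$ be the distribution generated when the slope is zero and $A_i,V_{i1},\ldots,V_{iT}$ are independent draws from $f$, independent of $X_i$. Suppose that $\cC$, computed from a random sample of size $n$, has coverage at least $1-\alpha$ in every structure that has this regressor distribution, has slope in $[-1,1]$, and satisfies \eqref{eq:innovations} with this $f$. Then
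\begin{equation}
\E_{P_0}|\cC|\ \geq\ c\min\Big\{n^{-1/4},\frac1{\kappa\sqrt n}\Big\},
\label{eq:local}
\end{equation}
where $c>0$ depends only on $T$ and $C_f$.
\end{theorem}

The distribution $P_0$ belongs to the Khan--Tamer model. With a martingale regressor, their $n^{-1/2}$ interval length therefore cannot be kept by any procedure that is also valid under feedback, including one that first tests for feedback.

The upper and lower bounds match on a common class.

\begin{theorem}[Minimax length and diameter]
\label{thm:minimax}
Fix $0<\alpha\leq1/4$ and a regressor distribution as in Assumption \ref{ass:bounded}. Let $\cS$ be the class of structures with this regressor distribution that satisfy Assumptions \ref{ass:sequential} and \ref{ass:bounded} and
\begin{equation}
\E[(A_i+V_{it})^2\mid X_i]\leq1\quad\text{a.s.},
\qquad t=1,\ldots,T.
\label{eq:second-moment}
\end{equation}
Let $\cC$ range over the confidence sets with coverage at least $1-\alpha$ throughout $\cS$; these may depend on the regressor distribution. For every $n\geq1$,
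\begin{align}
\inf_{\cC}\ \sup_{\cS}\ \E|\cC|
&\ \asymp\ \min\Big\{n^{-1/4},\frac1{\kappa\sqrt n}\Big\},
\label{eq:length}\\
\inf_{\cC}\ \sup_{\cS}\ \E\diam(\cC)
&\ \asymp\ \min\Big\{1,\frac1{\kappa\sqrt n}\Big\}.
\label{eq:diameter}
\end{align}
Here $\asymp$ means that the ratio lies between two positive constants that depend only on $T$, $v$, and $\alpha$. The lower bounds continue to hold if $\cS$ is reduced to its members that satisfy \eqref{eq:innovations}, with $f$ the centered logistic density of variance $1/4$ for \eqref{eq:length} and $f=f_0$ for \eqref{eq:diameter}.
\end{theorem}

\begin{remark}[Nearly martingale regressors]
The constants do not depend on $\kappa$, so the theorem covers sequences with $\kappa\to0$. For $\kappa\geq n^{-1/4}$, an instrumental-variables interval is rate optimal by both criteria. For smaller $\kappa$, the set $\widehat\cC$ is rate optimal in length. For $\kappa\leq n^{-1/2}$, the worst-case length of a valid confidence \emph{interval} stays bounded away from zero, while that of $\widehat\cC$ is of order $n^{-1/4}$.
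\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The results of \citet{khantamer2026} combine stationarity with strict exogeneity. When only stationarity is kept, and regressor changes have a finite, nonsingular second-moment matrix, point identification is guaranteed exactly when no nonzero combination of the regressors is a martingale. Otherwise the slope is confined to an ellipsoid, which for one regressor means two points. Neither additional periods nor serial independence rules out the second point, and it can be the point at which the strictly exogenous model fits perfectly.

For a bounded scalar martingale regressor and the error class of Theorem \ref{thm:minimax}, the best possible report in the worst case is a pair of intervals with length of order $n^{-1/4}$. We have not determined the optimal constants, their dependence on $T$, or the minimax volume of confidence sets with several regressors.

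\appendix

\section{Proofs}
\label{app:proofs}

The individual index is dropped except in sample averages.

\subsection{Proofs for identification}

\begin{proof}[Proof of Lemma \ref{lem:observable}]
Take a structure with slope $b$ that generates $P$, and let $G(\cdot\mid X_1,H)$ be the common conditional distribution in \eqref{eq:sequential}. For $s\in\{t-1,t\}$, the pair $(A,X^{t-1})$ is a function of $(X^s,H)$. Hence, for bounded measurable $h$,
\[
\E h(A+V_s,X^{t-1})=\E\int h(A+y,X^{t-1})\,G(dy\mid X_1,H).
\]
The right side does not depend on $s$, so $A+V_t$ and $A+V_{t-1}$ have the same distribution given $X^{t-1}$. Adding $X_{t-1}'b$ to both gives \eqref{eq:observable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}]
For part (i) we use a truncation argument as in \citet{simons1977}. Let $b\in\cB(P)$, $\gamma=\beta_0-b$, and $W=Y_t-\Delta X_t'\beta_0$. By Lemma \ref{lem:observable}, $W+\gamma'\Delta X_t$ and $W$ have the same distribution given $X^{t-1}$. With $h_k(y)=\max\{-k,\min(y,k)\}$,
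\[
\E[h_k(W+\gamma'\Delta X_t)-h_k(W)\mid X^{t-1}]=0.
\]
The integrand is bounded by $|\gamma'\Delta X_t|$ and tends to $\gamma'\Delta X_t$ as $k\to\infty$. Dominated convergence gives $\gamma\in\cM$.

For part (ii), take $b_1,\ldots,b_k\in\cB(P)$ and real numbers $\lambda_j$ with $\sum_j\lambda_j=0$ and $\sum_j\lambda_jb_j=0$. For $\epsilon>0$ put $h(y)=-2\epsilon^{-2}\cos(\epsilon y)$. Expand $h$ around $Y_t$. The constant and linear terms cancel in the weighted sum, leaving
\[
\sum_j\lambda_jh(Y_t-\Delta X_t'b_j)
=\sum_j\lambda_j(\Delta X_t'b_j)^2\int_0^12(1-a)\cos\{\epsilon(Y_t-a\,\Delta X_t'b_j)\}\,da.
\]
By Lemma \ref{lem:observable}, the left side has mean $\sum_j\lambda_j\E h(Y_{t-1})=0$. Let $\epsilon\to0$, apply dominated convergence on the right, and sum over $t$. This gives $\sum_j\lambda_jb_j'\Sigma b_j=0$.

Thus the map $(1,b)\mapsto b'\Sigma b$, for $b\in\cB(P)$, respects every linear relation and extends to a linear functional on $\R^{p+1}$. Since $\Sigma$ is invertible, there are $a_0$ and $\bar\beta$ with $b'\Sigma b=a_0+2\bar\beta'\Sigma b$ on $\cB(P)$. Completing the square gives \eqref{eq:ellipsoid}, and its right side is nonnegative because $\beta_0\in\cB(P)$.

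Part (iii) follows because a line meets the set \eqref{eq:ellipsoid} in at most two points.
\end{proof}

\subsection{Constructions for bounded increments}
\label{app:constructions}

Let $S$ be a random variable, possibly constant, and let $\cF_t$ be generated by $(S,X^t)$. For $t=2,\ldots,T$, let $D_t$ be a real $\cF_t$-measurable variable with $|D_t|\leq2$. Put
\[
\mu_t=\E[D_t\mid\cF_{t-1}],
\qquad
\eta_t=D_t-\mu_t,
\qquad
\kappa^2=\sum_{t=2}^T\E\mu_t^2.
\]
Then $|\eta_t|\leq4$. When $S$ is constant and $D_t=\Delta X_t$, this agrees with \eqref{eq:kappa}. Conditional expectations are computed from fixed regular conditional distributions. Sums and products over $t$ run from $2$ to $T$ unless stated otherwise.

For a real $b$ and a random vector $Z=(Z_0,\ldots,Z_T)$, define $Y(b,Z)$ by
\[
Y_s(b,Z)=b\sum_{t=2}^sD_t+Z_0+Z_s,
\qquad s=1,\ldots,T.
\]
Let $e_0,\ldots,e_T$ be the unit vectors of $\R^{T+1}$. For $\theta=(\theta_0,\ldots,\theta_T)$ and $t=2,\ldots,T+1$, set
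\[
w_t=e_0-e_1-\cdots-e_{t-1},
\qquad
\omega_t=w_t'\theta=\theta_0-\theta_1-\cdots-\theta_{t-1}.
\]
The linear map $\Lambda z=(z_0+z_1,\ldots,z_0+z_T)$ satisfies $(\Lambda w_t)_s=\1(s\geq t)$. Therefore
\begin{equation}
Y(b,Z)=\Lambda\Big(Z+b\sum_tD_tw_t\Big).
\label{eq:shift}
\end{equation}

For a density $f$, write $F(z)=\prod_{s=0}^Tf(z_s)$ and $\widehat F(\theta)=\int e^{\ii\theta'z}F(z)\,dz$. We say that $Z$ has \emph{multiplier} $m$ if its conditional characteristic function given $\cF_T$ is $m\widehat F$. Suppose that $\E[m(\theta)\mid\cF_s]$ does not depend on $\theta_s$, for some $s\geq1$. Setting $\theta_{s+1}=\cdots=\theta_T=0$ then gives
\begin{equation}
\E\big[e^{\ii(\theta_0Z_0+\cdots+\theta_sZ_s)}\mid\cF_s\big]
=\widehat f(\theta_s)\,\E\big[e^{\ii(\theta_0Z_0+\cdots+\theta_{s-1}Z_{s-1})}\mid\cF_s\big].
\label{eq:factor}
\end{equation}
This says that $Z_s$ has density $f$ and is independent of $(\cF_s,Z_0,\ldots,Z_{s-1})$.

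We write $\chi^2(P,P')=\int(dP/dP'-1)^2\,dP'$. This divergence does not increase when the same function is applied to the data under both distributions.

In the next two lemmas $f=f_0$. Since $\sin^4x+\cos^4x\geq1/2$, \eqref{eq:f0} implies
\begin{equation}
c(1+|x|)^{-4}\leq f_0(x)\leq C(1+|x|)^{-4}
\label{eq:tails}
\end{equation}
for absolute constants $c,C>0$. The Fourier transform of $(\sin x/x)^4$ vanishes outside $[-4,4]$, so $\widehat f_0$ vanishes outside some interval $[-L,L]$. A multiplier therefore needs to be specified only on $Q=[-L-1,L+1]^{T+1}$. For a smooth complex function $m$ on $Q$, let $\|m\|$ be the largest supremum norm of its partial derivatives of orders $0$ through $6(T+1)$.

\begin{lemma}[Small multipliers define densities]
\label{lem:multiplier}
There is a constant $C_0$, depending only on $T$, such that the inverse Fourier transform $F_m$ of $m\widehat F$ satisfies
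\[
|F_m(z)|\leq C_0\|m\|F(z)\qquad\text{for all }z.
\]
If $m(0)=1$, $m(-\theta)=\overline{m(\theta)}$, and $C_0\|m-1\|\leq1/2$, then $F_m$ is a probability density with characteristic function $m\widehat F$, and $F/2\leq F_m\leq3F/2$.
\end{lemma}

\begin{proof}
Fix a smooth function $\varphi$ that equals one on $[-L,L]^{T+1}$ and has compact support inside $Q$. Let $J$ be the inverse transform of $m\varphi$. The function $J(y)\prod_s(1+y_s^2)^3$ is the inverse transform of $\prod_s(1-\partial_s^2)^3(m\varphi)$, so it is bounded by $C\|m\|$. In particular $J$ is integrable, and $F_m=J*F$. By \eqref{eq:tails}, $f_0(x-y)\leq C(1+|y|)^4f_0(x)$. Hence
\[
|F_m(z)|\leq C\|m\|F(z)\left\{\int\frac{(1+|y|)^4}{(1+y^2)^3}\,dy\right\}^{T+1},
\]
and the integral is finite. For the second claim, conjugate symmetry makes $F_m$ real, and $\int F_m=m(0)=1$. The first claim applied to $m-1$ gives $|F_m-F|\leq F/2$.
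\end{proof}

\begin{lemma}[Opposite slopes]
\label{lem:pairs}
There are constants $b_*\in(0,1/8]$ and $C$, depending only on $T$, such that the following hold for $|b|\leq b_*$.
\begin{enumerate}[label=(\roman*)]
\item There is a vector $Z^b$, with conditional density at most $3F/2$ given $\cF_T$, such that each $Z_s^b$, $s\geq1$, has density $f_0$ and is independent of $(\cF_s,Z_0^b,\ldots,Z_{s-1}^b)$. The distribution $\widetilde P_b$ of $(S,X,Y(b,Z^b))$ satisfies
\[
\chi^2(\widetilde P_b,\widetilde P_{-b})\leq Cb^2\kappa^2.
\]
In particular, $\widetilde P_b=\widetilde P_{-b}$ when $\kappa=0$.
\item If $\kappa=0$, there are vectors $Z^{+}$ and $Z^{-}$ such that $Y(b,Z^{+})$ and $Y(-b,Z^{-})$ have the same distribution given $\cF_T$. The variables $Z_1^{+},\ldots,Z_T^{+}$ are independent with density $f_0$ and are jointly independent of $(\cF_T,Z_0^{+})$. Each $Z_s^{-}$, $s\geq1$, has density $f_0$ and is independent of $(\cF_s,Z_0^{-})$.
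\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: one factor for each period.} For real $|u|\leq1/4$, and with $g$ as in \eqref{eq:g}, define
\[
d_t(u)=\E[u\eta_t\cot(u\eta_t)\mid\cF_{t-1}],
\qquad
m_t(u)=\frac{g(u\eta_t)}{d_t(u)}.
\]
Since $|u\eta_t|\leq1$, we have $d_t(u)\geq\cot1>1/2$. Each derivative of $m_t$ is therefore bounded by a constant that depends only on its order. Also $m_t(0)=1$ and $m_t(-u)=\overline{m_t(u)}$. Because $\E[\eta_t\mid\cF_{t-1}]=0$,
\begin{equation}
\E[m_t(u)\mid\cF_{t-1}]=1.
\label{eq:mean-one}
\end{equation}
By \eqref{eq:g}, the function
\begin{equation}
k_t(u)=m_t(u)e^{\ii u\eta_t}=\frac{u\eta_t/\sin(u\eta_t)}{d_t(u)}
\label{eq:even}
\end{equation}
is even in $u$. Equivalently,
\begin{equation}
m_t(u)e^{2\ii u\eta_t}=m_t(-u).
\label{eq:reflection}
\end{equation}

Every multiplier below has the form $\phi(b\theta)$, where $\phi$ is $\cF_T$-measurable and conjugate symmetric, and $\phi(0)=1$. On a neighborhood of zero that depends only on $T$, the derivatives of $\phi$ up to order $6(T+1)$ are bounded by a constant that depends only on $T$. Thus $\|\phi(b\,\cdot)-1\|\leq C|b|$ for small $b$. We choose $b_*$ so that Lemma \ref{lem:multiplier} applies to all these multipliers. Each then defines a conditional density between $F/2$ and $3F/2$.

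\emph{Step 2: part (i).} Give $Z^b$ the multiplier $\prod_tm_t(b\omega_t)$. Applying \eqref{eq:mean-one} successively for $t=T,\ldots,s+1$ gives
\[
\E\Big[\prod_{t=2}^Tm_t(b\omega_t)\ \Big|\ \cF_s\Big]=\prod_{t=2}^sm_t(b\omega_t).
\]
For $t\leq s$, $\omega_t$ does not involve $\theta_s$. The independence claim now follows from \eqref{eq:factor}.

By \eqref{eq:even}, the shifted vector $Z^b+b\sum_tD_tw_t$ has multiplier
\[
M_b(\theta)=\exp\Big(\ii b\sum_t\mu_t\omega_t\Big)\prod_tk_t(b\omega_t).
\]
Since each $k_t$ is even,
\[
M_b-M_{-b}=2\ii\sin\Big(b\sum_t\mu_t\omega_t\Big)\prod_tk_t(b\omega_t),
\qquad
\|M_b-M_{-b}\|\leq C|b|\sum_t|\mu_t|.
\]
By \eqref{eq:shift}, the outcome is the same function of the shifted vector for $b$ and for $-b$. Lemma \ref{lem:multiplier} and $F_{M_{-b}}\geq F/2$ therefore give
\[
\chi^2(\widetilde P_b,\widetilde P_{-b})
\leq\E\int\frac{(F_{M_b}-F_{M_{-b}})^2}{F_{M_{-b}}}
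\leq2C_0^2\,\E\|M_b-M_{-b}\|^2
\leq Cb^2\kappa^2.
\]

\emph{Step 3: the multipliers for part (ii).} Now $D_t=\eta_t$. Give $Z^{+}$ the multiplier $\prod_tm_t(b\theta_0)$. It involves only $\theta_0$, so the independence claim for $Z^{+}$ is immediate. Write $\sigma=\omega_{T+1}=\theta_0-\theta_1-\cdots-\theta_T$, and give $Z^{-}$ the multiplier
\begin{equation}
\prod_t\frac{m_t(b\theta_0)\,e^{2\ii b\eta_t\omega_t}}{N_t(\theta)},
\qquad
N_t(\theta)=\E\Big[m_t\big(b(\theta_0-\theta_t-\cdots-\theta_T)\big)\,e^{2\ii b\eta_t\sigma}\ \Big|\ \cF_{t-1}\Big].
\label{eq:feedback-multiplier}
\end{equation}
On $Q$ we have $|N_t-1|\leq C|b|$, so the denominators stay away from zero for small $b$, as Step 1 requires.

\emph{Step 4: the outcomes have the same distribution.} By \eqref{eq:shift}, the conditional characteristic function of $Y(b,Z)$ at $(\theta_1,\ldots,\theta_T)$ is that of $Z+b\sum_t\eta_tw_t$, evaluated at $\theta_0=\theta_1+\cdots+\theta_T$. At such a point $\sigma=0$, so $N_t=1$ by \eqref{eq:mean-one}. Both $Y(b,Z^{+})$ and $Y(-b,Z^{-})$ therefore have conditional characteristic function
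\[
\widehat F(\theta)\prod_tm_t(b\theta_0)\,e^{\ii b\eta_t\omega_t}.
\]

\emph{Step 5: independence for $Z^{-}$.} Fix $s\geq1$ and take $\theta=\theta_0e_0+\theta_se_s$, so that $\sigma=\theta_0-\theta_s$.

If $t>s$, then $\omega_t=\sigma$ and $\theta_t+\cdots+\theta_T=0$. The denominator of the $t$th factor in \eqref{eq:feedback-multiplier} is then the conditional mean of its numerator, so the factor has mean one given $\cF_{t-1}$.

If $t\leq s$, then $\omega_t=\theta_0$ and $\theta_0-\theta_t-\cdots-\theta_T=\sigma$. By \eqref{eq:reflection}, the numerator is $m_t(-b\theta_0)$, and $N_t=\E[m_t(-b\sigma)\mid\cF_{t-1}]=1$.

Iterated expectations now give
\[
\E\big[e^{\ii\theta_0Z_0^{-}+\ii\theta_sZ_s^{-}}\mid\cF_s\big]
=\widehat f_0(\theta_s)\,\widehat f_0(\theta_0)\prod_{t=2}^sm_t(-b\theta_0).
\]
Hence $Z_s^{-}$ has density $f_0$ and is independent of $(\cF_s,Z_0^{-})$.
\end{proof}

For Theorem \ref{thm:local}, the linear term of the multiplier in Step 2 is sufficient, and it works for a general density.

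\begin{lemma}[Slopes near zero]
\label{lem:local}
Let $f$ be as in Theorem \ref{thm:local}. There are $b_f\in(0,1/8]$ and $C$, depending only on $T$ and $C_f$, such that the following holds for $|b|\leq b_f$. There is a vector $Z$, with conditional density at most $3F/2$ given $\cF_T$, such that each $Z_s$, $s\geq1$, has density $f$ and is independent of $(\cF_s,Z_0,\ldots,Z_{s-1})$. The conditional density is $F$ when $b=0$, and the distribution $P_b$ of $(X,Y(b,Z))$ satisfies
\[
\chi^2(P_b,P_0)\leq C(b^4+b^2\kappa^2).
\]
\end{lemma}

\begin{proof}
The conditions on $f$ imply that the first and second derivatives of $F$ are bounded by $CF$, and that $\log F$ is Lipschitz. Give $Z$ the conditional density
\[
q_b(z)=F(z)+b\sum_t\eta_tw_t'\nabla F(z).
\]
It integrates to one and lies between $F/2$ and $3F/2$ for small $b$. Its multiplier is $1-\ii b\sum_t\eta_t\omega_t$. The conditional mean of this multiplier given $\cF_s$ is $1-\ii b\sum_{t\leq s}\eta_t\omega_t$, which does not involve $\theta_s$. The independence claim follows from \eqref{eq:factor}.

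Put $\zeta=\sum_tD_tw_t$, a bounded vector. The vector $Z+b\zeta$ has conditional density $q_b(z-b\zeta)$. Taylor's theorem at $z-b\zeta$, with the bounds on $F$ above, gives
\[
|F(z)-F(z-b\zeta)-b\zeta'\nabla F(z-b\zeta)|\leq Cb^2F(z).
\]
Since $\zeta-\sum_t\eta_tw_t=\sum_t\mu_tw_t$, it follows that
\[
|q_b(z-b\zeta)-F(z)|\leq C\Big(b^2+|b|\sum_t|\mu_t|\Big)F(z).
\]
Square, divide by $F$, integrate, and take expectations. The bound for $P_b$ then follows from \eqref{eq:shift}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pairs} and its corollaries}

An unbounded martingale can be reduced to the bounded case by the two-point decomposition used in Skorokhod embedding \citep[Chapter 14]{kallenberg2002}.

\begin{lemma}[An individual bound on the increments]
\label{lem:scale}
Suppose the changes $\Delta X_t$ are integrable and $\gamma\in\cM$. There is a joint distribution of $(S,X)$, with the given marginal for $X$, such that $1\leq S<\infty$ and
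\[
|\gamma'\Delta X_t|\leq S,
\qquad
\E[\gamma'\Delta X_t\mid S,X^{t-1}]=0,
\qquad t=2,\ldots,T.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be a distribution on $\R^p$ under which $\gamma'x$ has mean zero, and let $a=\int\max(\gamma'x,0)\,\nu(dx)$. Draw a pair $(x^+,x^-)$ from the sum of two measures. The first is
\[
a^{-1}\gamma'(x^+-x^-)\,\1(\gamma'x^+>0>\gamma'x^-)\,\nu(dx^+)\nu(dx^-),
\]
omitted if $a=0$. The second puts $x^+=x^-$ and is the restriction of $\nu$ to $\{\gamma'x=0\}$. Their total mass is one. For a pair of distinct points, select $x^+$ with probability $-\gamma'x^-/\gamma'(x^+-x^-)$, and select $x^-$ otherwise. Integrating out the other point shows that the selected point $x$ has distribution $\nu$. Given the pair, $\gamma'x$ has mean zero.

Generate $X$ recursively in this way, taking $\nu$ to be the conditional distribution of $\Delta X_t$ given $X^{t-1}$. Any probability kernel into a Euclidean space can be realized as a measurable function of its argument and an independent uniform variable \citep[Lemma 3.22]{kallenberg2002}. So the period-$t$ pair can be written as a measurable function of $(X^{t-1},U_t)$, where $U=(U_2,\ldots,U_T)$ consists of independent uniforms, independent of $X_1$. Make the selections with further independent uniforms. Then $X$ has the given distribution, and $\E[\gamma'\Delta X_t\mid U,X^{t-1}]=0$.

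Given $(X_1,U)$, there are at most $2^{T-1}$ possible paths. Let $S$ be one plus the largest value of $|\gamma'\Delta X_t|$ along any of them. This is a finite measurable function of $(X_1,U)$, and iterated expectations complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
With $b_*$ from Lemma \ref{lem:pairs}, set
\[
\bar\beta=\frac{\beta_0+\beta_1}2,
\qquad
\gamma=\frac{\beta_1-\beta_0}{2b_*}\in\cM.
\]
Take $S$ from Lemma \ref{lem:scale}; if $X$ is bounded, take a large constant instead. The variables $D_t=\gamma'\Delta X_t/S$ satisfy the conditions of Section \ref{app:constructions} with $\kappa=0$. For $b=\pm b_*$ and any $Z$, define
\[
Y_t=X_t'\bar\beta+S\,Y_t(b,Z)
=X_t'(\bar\beta+b\gamma)+(SZ_0-b\gamma'X_1)+SZ_t.
\]
This is \eqref{eq:model} with $A=SZ_0-b\gamma'X_1$ and $\varepsilon_t=Z_t$. The slope is $\beta_1$ for $b=b_*$ and $\beta_0$ for $b=-b_*$.

For part (i), use $(b,Z)=(b_*,Z^{b_*})$ and $(-b_*,Z^{-b_*})$ from Lemma \ref{lem:pairs}(i). For part (ii), use $(b_*,Z^{+})$ and $(-b_*,Z^{-})$ from Lemma \ref{lem:pairs}(ii), applied at $b_*$. In each case the lemma gives the same distribution of $(Y,X)$ in the two structures. It also gives the independence claims, because $A$ is a function of $(S,X_1,Z_0)$.

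In every structure, the distribution of $V_t$ given $(X^t,A,S)$ is $f_0$ scaled by $S$. This is Assumption \ref{ass:sequential} with $H=(A,S)$. With $Z^{+}$, the same is true given $(X,A,S)$, and integrating out $S$ gives \eqref{eq:strict}. If $X$ is bounded and $S$ is constant, the outcomes have finite variance because all the conditional densities of $Z$ are at most $3F/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Theorem \ref{thm:ellipsoid}(i) shows that (a) implies (b). Since \eqref{eq:strict} is a special case of Assumption \ref{ass:sequential}, (b) implies (c). If (a) fails, Theorem \ref{thm:pairs}(ii) contradicts (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:undetectable}]
Proposition 2 of \citet{khantamer2026} states that the contrasts, and their minimum-distance combinations with positive-definite limiting weight, are consistent for the slope in \eqref{eq:model}--\eqref{eq:strict}. It assumes random sampling, integrable outcomes, a finite positive-definite $\E[XX']$, and a unique population $q$-quantile projection of $A+V_1$ on $X$.

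The sample has the same distribution as one from the structure with slope $\beta_1$ in Theorem \ref{thm:pairs}(ii). There the outcomes have finite variance, and $A+V_1$ has a positive density given $X$. The expected check loss is therefore strictly convex and coercive in the projection coefficient, so the projection is unique. The proposition gives convergence to $\beta_1$. The statement about tests holds because the distribution of the sample belongs to the null hypothesis.
\end{proof}

\subsection{Proofs for confidence sets}

\begin{proof}[Proof of Proposition \ref{prop:set}]
For $b\in\cB(P)$, Lemma \ref{lem:observable} shows that $\widehat\Psi(b)$ is an average of $n$ independent mean-zero variables with values in $[-2,2]$. Hoeffding's inequality gives $\Pp(|\widehat\Psi(b)|>\delta_n)\leq2e^{-n\delta_n^2/8}=\alpha$. This is part (i).

Write $R_{it}=A_i+V_{it}$. If $|R_{it}|\leq2$ and $|b|\leq1$, then $|Y_{it}-b\,\Delta X_{it}|\leq5$. Since $\cos1>1/2$, for all $b\in[-1,1]$,
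\[
\widehat\Psi''(b)\ \geq\ \widehat\lambda
:=\frac1{25n(T-1)}\sum_{i=1}^n\sum_{t=2}^T(\Delta X_{it})^2\Big\{\frac12-\frac32\1(|R_{it}|>2)\Big\}.
\]
The condition in (ii) gives $\E\widehat\lambda\geq v/200$. The variable $\widehat\lambda$ is an average of $n$ independent terms in $[-4/25,2/25]$. By Hoeffding's inequality, $\widehat\lambda\geq\lambda:=v/400$ with probability at least $1-e^{-cnv^2}$.

On that event $\widehat\Psi$ is convex on $[-1,1]$. The set $\widehat\cC$ is the interval $\{\widehat\Psi\leq\delta_n\}$ with the interval $\{\widehat\Psi<-\delta_n\}$ removed, so it has at most two components. For $x<y<z$ in $\widehat\cC$, strong convexity gives
\[
-\delta_n\leq\widehat\Psi(y)\leq\delta_n-\frac\lambda2(y-x)(z-y),
\]
and hence
\begin{equation}
(y-x)(z-y)\leq4\delta_n/\lambda.
\label{eq:three-points}
\end{equation}
Applied to the endpoints and midpoint of a component, this bounds its length by $4(\delta_n/\lambda)^{1/2}$. This proves (ii).

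For (iii), part (i) shows that $\widehat\cC$ contains both $\beta_0$ and $\beta_1$ with probability at least $1-2\alpha$. Let $b$ be another point of $\widehat\cC$, at distance $d$ from $\{\beta_0,\beta_1\}$. When the three points are ordered, the product of the two gaps is at least $d|\beta_1-\beta_0|/2$. By \eqref{eq:three-points}, $d\leq8\delta_n/(\lambda|\beta_1-\beta_0|)$.
\end{proof}

Both lower bounds use a standard inequality for total variation. Since $1+\chi^2$ is multiplicative over independent observations,
\begin{equation}
n\chi^2(P,P')\leq\tfrac15
\quad\Longrightarrow\quad
\operatorname{TV}\big(P^{\otimes n},(P')^{\otimes n}\big)\leq\tfrac12(e^{1/5}-1)^{1/2}<\tfrac14.
\label{eq:tv}
\end{equation}
From now on $S$ is constant and $D_t=\Delta X_t$. Then $Y(b,Z)$ is the outcome of the structure with slope $b$, effect $A=Z_0-bX_1$, and disturbances $V_t=Z_t$. The structures from Lemmas \ref{lem:pairs}(i) and \ref{lem:local} satisfy \eqref{eq:innovations}.

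\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $d=c\min\{n^{-1/4},(\kappa\sqrt n)^{-1}\}$ with $c\leq b_f$. For $|b|\leq d$, Lemma \ref{lem:local} gives $n\chi^2(P_b,P_0)\leq C(c^4+c^2)$, which is at most $1/5$ for small $c$. Coverage at $P_b$ and \eqref{eq:tv} imply
\[
\Pp_{P_0}(b\in\cC)\geq1-\alpha-\tfrac14\geq\tfrac12.
\]
Integrating over $b\in[-d,d]$, as in \citet{pratt1961}, gives $\E_{P_0}|\cC|\geq d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Lower bounds.} Use the centered logistic density of variance $1/4$ in Lemma \ref{lem:local}, and $f_0$ in Lemma \ref{lem:pairs}(i). In both cases the conditional density of $Z$ is at most $3F/2$, so $\E[(Z_0+Z_t)^2\mid X]\leq3/4$. Since $|bX_1|\leq1/8$ and $\sqrt{3/4}+1/8<1$, condition \eqref{eq:second-moment} holds. All these structures therefore belong to $\cS$.

The proof of Theorem \ref{thm:local} used coverage only at the structures of Lemma \ref{lem:local}, so it gives the lower bound in \eqref{eq:length}.

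For the diameter, let $d=c\min\{1,(\kappa\sqrt n)^{-1}\}$ with $c\leq b_*$. For small $c$, Lemma \ref{lem:pairs}(i) gives $n\chi^2(\widetilde P_d,\widetilde P_{-d})\leq1/5$. By \eqref{eq:tv}, under $\widetilde P_d$ the set $\cC$ contains both $d$ and $-d$ with probability at least $1-2\alpha-1/4\geq1/4$. Its expected diameter is at least $d/2$.

\emph{Upper bounds.} By \eqref{eq:second-moment} and Markov's inequality, the condition in Proposition \ref{prop:set}(ii) holds. Thus $\widehat\cC$ is valid and
\[
\E|\widehat\cC|\leq2C(\delta_n/v)^{1/2}+2e^{-cnv^2},
\]
which is at most a constant times $n^{-1/4}$. The interval $[-1,1]$ is valid and has diameter two.

If $\kappa>0$, define
\[
\widetilde\beta=\frac1{n\kappa^2}\sum_{i=1}^n\sum_{t=2}^T\mu_{it}(Y_{it}-Y_{i,t-1}).
\]
Lemma \ref{lem:observable} gives $\E[Y_t-Y_{t-1}\mid X^{t-1}]=\beta_0\mu_t$, so $\E\widetilde\beta=\beta_0$. Also $\E[(Y_t-Y_{t-1})^2\mid X]\leq16$, and the Cauchy--Schwarz inequality gives $\Var(\widetilde\beta)\leq16T/(n\kappa^2)$. By Chebyshev's inequality, the interval
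\[
\widetilde\beta\pm\frac{4\sqrt{T/\alpha}}{\kappa\sqrt n}
\]
has coverage at least $1-\alpha$. Choosing among these three sets according to $n$ and $\kappa$ proves both upper bounds.
\end{proof}

\end{document}
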